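\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Sharp actuator counts for the heat equation]{Sharp actuator counts for the control problem of the heat equation on $\R^d$ with decaying data}
\author{Claude}
\date{Autonomous unpublished manuscript}

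\begin{document}

\begin{abstract}
We ask how many balls of a fixed radius are needed to steer decaying initial data of the heat equation on $\R^d$, $d\ge2$, to zero. For regular radial decay rates up to the Gaussian one we determine this number up to a constant factor. For Gaussian decay, of order $(\ln R)^d$ suitably placed balls within distance $R$ of the origin suffice and are necessary, whereas arbitrary $L^2$-data require order $R^d$. For compactly supported data in the plane the threshold is $2(\ln R)^2$, and the constant $2$ is sharp. As applications we find the order of the logarithm of the best short-time control cost achievable with many small balls in a cube, and we treat Poisson distributed balls, for which a critical time appears in dimension two.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ and $\delta,T>0$. For a locally finite set $Z\subset\R^d$ of actuator positions put
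\[
 S=S_\delta(Z):=\bigcup_{z\in Z}B(z,\delta),\qquad N_Z(R):=\#\bigl(Z\cap B(0,R)\bigr).
\]
Let $\Omega$ be $\R^d$ or a cube $\Lambda_L=(-L/2,L/2)^d$, with Dirichlet Laplacian $\Delta_\Omega$. Our system is
\begin{equation}\label{eq:heat}
 \partial_tu-\Delta_\Omega u=\chi_{S\cap\Omega}f\quad\text{for}\quad 0<t<T,\qquad u(0)=u_0\in L^2(\Omega).
\end{equation}
The datum $u_0$ is \emph{null-controllable in time $T$} if the mild solution satisfies $u(T)=0$ for some $f\in L^2((0,T)\times\Omega)$, which is then a \emph{null-control}.

Let $w\ge0$ be a bounded measurable function on $\Omega$. By Douglas' lemma~\cite{Dou66}, all data $wg$ with $g\in L^2(\Omega)$ are null-controllable in time $T$ if and only if
\begin{equation}\label{eq:obs}
 \norm{w\vp(T)}_{L^2(\Omega)}\le C\norm{\vp}_{L^2((0,T)\times(S\cap\Omega))}
\end{equation}
for some $C$ and all $\vp(t)=e^{t\Delta_\Omega}\vp_0$, $\vp_0\in L^2(\Omega)$. In this case $wg$ has a null-control of norm at most $C\norm g$. For $w=1$ the least such $C$ is the \emph{control cost} $C_T$.

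On $\R^d$, all of $L^2$ is null-controllable exactly when $S$ is thick, that is, when it fills a fixed proportion of every cube of some fixed size~\cite{EV18,WWZZ19}. This forces $N_Z(R)\ge cR^d$ for large $R$. Seelmann and Veseli\'c~\cite{SV} recover the sufficiency of thickness by exhausting $\R^d$ with cubes. Their result \cite[Corollary~1.3]{SV} concerns a single datum: if its restrictions to $\Lambda_L$ have uniformly bounded null-controls, then it is null-controllable on $\R^d$. Thickness plays no role in this statement, so one may ask how much smaller $S$ can be when the data decay.

Decay alone does not make the problem easy. On a half-space controlled from its whole boundary, no nonzero smooth compactly supported datum is null-controllable, as shown by Micu and Zuazua~\cite{MZ01}. Obstructions caused by large holes in the control set are due to Miller~\cite{Mil05}. The closest positive result known to us is by Cannarsa, Martinez, and Vancostenoble~\cite{CMV04}, who control weighted $L^2$-data from certain unbounded regions of finite measure. Here we determine how many actuators of a given size are needed.

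\subsection{The main results}
Call $W\colon[0,\infty)\to[2,\infty)$ \emph{admissible} if it is nondecreasing and unbounded and $W(r)/r^2$ is nonincreasing. Let $L^2_W$ consist of all $u_0$ with $e^{W(|\cdot|)}u_0\in L^2(\R^d)$, and set
\[
 \cN_W(R):=\int_{|x|<R}\frac{(\ln W(|x|))^{d-1}}{W(|x|)^{d/2}}\,\dd x .
\]

\begin{theorem}\label{thm:main}
 Let $W$ be admissible. There are $c,C>0$, depending only on $d$, $W$, and $T$, such that the following holds.
 \begin{enumerate}
  \item There is a set $Z$ with $\limsup_{R\to\infty}N_Z(R)/\cN_W(R)\le C$ for which every $u_0\in L^2_W$ is null-controllable on $\R^d$ in time $T$. For large $L$, the restrictions $u_0|_{\Lambda_L}$ have null-controls on $\Lambda_L$ which are bounded uniformly in $L$. With the same $Z$, compactly supported data are null-controllable on $\R^d$ in every positive time.
  \item If $Z$ is any set for which every $u_0\in L^2_W$ is null-controllable on $\R^d$ in time $T$, then $\liminf_{R\to\infty}N_Z(R)/\cN_W(R)\ge c$.
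 \end{enumerate}
\end{theorem}

For $W(r)=2+r^p$ with $0<p<2$, the required number of balls is thus of order $R^{d(1-p/2)}(\ln R)^{d-1}$. At $p=2$ the power of $R$ disappears.

\begin{corollary}\label{cor:gauss}
 Let $a>0$. All $u_0$ with $e^{a|x|^2}u_0\in L^2(\R^d)$ are null-controllable in time $T$ for a suitable $Z$ with $N_Z(R)=O((\ln R)^d)$, and for no $Z$ with $\liminf_{R\to\infty}N_Z(R)/(\ln R)^d=0$.
\end{corollary}

For compactly supported data in the plane we can identify the constant.

\begin{theorem}\label{thm:plane}
 Let $\Omega=\R^2$.
 \begin{enumerate}
  \item For every $\beta>2$ there is a set $Z$ with $\limsup_{R\to\infty}N_Z(R)/(\ln R)^2\le\beta$ for which every compactly supported $u_0\in L^2(\R^2)$ is null-controllable in every positive time.
  \item If $\limsup_{R\to\infty}N_Z(R)/(\ln R)^2<2$, then $\R^2\setminus\overline S$ has exactly one unbounded component. Every compactly supported datum that is null-controllable in some time vanishes on this component.
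 \end{enumerate}
\end{theorem}

\begin{remark}
 The positive statements need specially arranged sets $Z$. We do not decide the borderline value $2$ in Theorem~\ref{thm:plane}. For $d\ge3$ we do not know whether $(\ln R)^d$ balls remain necessary if only compactly supported data are considered.
\end{remark}

Several ingredients are classical. Spatial analyticity is combined with an iteration over shrinking time intervals in~\cite{AEWZ14}, see also~\cite{Mil10}. Thickness on a variable scale appears for Hermite expansions in~\cite{MPS23}. Counting dimensions to obtain density bounds is familiar from sampling theory~\cite{Lan67}. Rapidly decaying harmonic functions are linked to null-controllability by Escauriaza's example in~\cite{LS12}.

Section~\ref{sec:appl} states two further results that the method yields. The two parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, Theorem~\ref{thm:plane} in Section~\ref{sec:plane}, and the applications in Section~\ref{sec:applproofs}. Appendix~\ref{sec:kernel} constructs an auxiliary kernel.

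\section{Applications}\label{sec:appl}

\subsection{Optimal placement of balls in a cube}
With one ball in each cell of a grid of width $G$, the logarithm of the control cost is at most of order $G^2\ln^2(G/\delta)/T$ for small $T$, see~\cite{NTTV20}. The squared logarithm does occur on certain surfaces of revolution~\cite{LL21}. For optimally placed balls in a cube, the correct power is $2-2/d$.

\begin{theorem}\label{thm:cube}
 There is $C=C(d)$ with the following property. Let $L>0$, $N\in\N$, $G:=LN^{-1/d}$, and $b:=\ln(G/\delta)$. If $b\ge C$, $N\ge Cb^{d-1}$, and $T\le G^2b^{1-2/d}/C$, then the control cost on $\Lambda_L$ satisfies
 \[
  \exp\Bigl(\frac{G^2b^{2-2/d}}{CT}\Bigr)\le\sqrt T\inf_{\#Z\le N}C_T\le\exp\Bigl(\frac{CG^2b^{2-2/d}}{T}\Bigr).
 \]
\end{theorem}

\subsection{Control on Poisson sets}
If $Z$ is a homogeneous Poisson process, then $S$ almost surely has arbitrarily large holes. Hence some data, depending on the realization, are not null-controllable. For a datum fixed in advance the answer depends on the dimension.

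\begin{theorem}\label{thm:poisson}
 Let $\Omega=\R^d$, and let $Z$ be a Poisson process of intensity $\nu>0$. There is an absolute constant $C_*$ such that for every $\delta>0$:
 \begin{enumerate}
  \item If $d\ge3$, or if $d=2$ and $\nu T>C_*$, then each $u_0\in L^2(\R^d)$ is almost surely null-controllable in time $T$.
  \item If $d=2$ and $\nu T<1/(2\pi)$, then there is $u_0\in L^2(\R^2)$ which almost surely is not null-controllable in time $T$.
 \end{enumerate}
\end{theorem}

\section{Observability on a variable scale and proof of Theorem~\ref{thm:main}\,(a)}\label{sec:upper}

We write $\Gamma_s$ for the heat kernel, $Q(c,r):=c+[-r,r]^d$, and
\[
 S':=\bigcup_{z\in Z}\overline{B(z,\delta/2)},\qquad k(r):=\bigl\lceil\ln(4+2\sqrt d\,r/\delta)\bigr\rceil .
\]
A \emph{solution} on a time interval $I$ is a bounded smooth solution of the heat equation on $I\times\R^d$. After the initial time it is an entire function of the space variable. The value of $C$ may change from line to line.

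With $k=k(r)$, the \emph{cage} of $Q(c,r)$ is the set
\[
 \{c+ry: y\in k^{-1}\ZZ^d,\ \max_i|y_i|=1\}.
\]
It has at most $Ck^{d-1}$ points. We call $Q(c,r)$ \emph{guarded} in either of two cases:
\begin{itemize}
 \item[(G1)] $Z$ contains its cage.
 \item[(G2)] If the cube is cut into $4k$ equal parts in the first coordinate and $\lceil2e^k\rceil$ equal parts in each other coordinate, then at most a quarter of the resulting closed boxes miss $Z$.
\end{itemize}
Case (G2) is needed only for Theorem~\ref{thm:poisson}.

\begin{lemma}\label{lem:analytic}
 If $\vp$ is a solution on $[t-\tau,t]$, $r>0$, and $x,y\in\R^d$ with $|y|\le r$, then
 \[
  |\vp(t,x+\ii y)|\le C(d)\,e^{r^2/\tau}\sup_{[t-\tau,t]\times B(x,3r)}|\vp| .
 \]
\end{lemma}

\begin{proof}
 We may take $x=0$, $r=1$, and $\tau\le1$. Fix $\chi\in C_c^\infty(B(0,3))$ equal to $1$ on $B(0,2)$. Near the origin, Duhamel's formula for $\chi\vp$ reads
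 \[
  \vp(t)=\Gamma_\tau*(\chi\vp(t-\tau))+\int_0^\tau\Bigl(\Gamma_s*(\vp(t-s)\Delta\chi)-2\sum_i\partial_i\Gamma_s*(\vp(t-s)\partial_i\chi)\Bigr)\dd s .
 \]
 We have $|\Gamma_s(x'+\ii y)|=e^{|y|^2/(4s)}\Gamma_s(x')$, and the derivatives of $\chi$ vanish on $B(0,2)$. So for $|x'|<1/4$ and $|y|<5/4$ the kernels in the time integral are bounded uniformly in $s$. The formula extends holomorphically to these points $x'+\ii y$ and gives the claim.
\end{proof}

The next lemma is a form of the two-constants theorem.

\begin{lemma}\label{lem:two}
 Let $0<\gamma\le1$ and $1\le l\le d$. Let $g$ be entire on $\C^l$, with $|g(w)|\le M$ for $\max_i|w_i|\le5$ and $|g|\le\mu$ on a compact set $E\subset[-1,1]^l$. Suppose that
 \begin{enumerate}
  \item $E$ has measure at least $\gamma$, or
  \item $l=1$ and, for some $k\in\N$, $E$ consists of $k$ intervals of length $e^{-k}$ with mutual distances at least $1/(2k)$.
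 \end{enumerate}
 Then $|g|\le\mu^\vartheta M^{1-\vartheta}$ on $[-1,1]^l$ with $\vartheta=\vartheta(d,\gamma)\in(0,1)$.
\end{lemma}

\begin{proof}
 We may assume $0<\mu\le M$. Let first $l=1$. The potential $P(w):=|E|^{-1}\int_E\ln|w-y|\,\dd y$ is continuous on $\C$ and harmonic off $E$. It satisfies $P(w)\ge P(\operatorname{Re}w)\ge-C_0$ with $C_0=C_0(\gamma)>0$. Indeed, in case (a) we have $P\ge\ln(\gamma/2)-1$. In case (b) the at most two intervals adjacent to $\operatorname{Re}w$ contribute at least $-3$ each, and the others together at least $\frac2k\sum_{j=1}^k\ln\frac j{2k}\ge-4$.

 Since $P\ge\ln4$ for $|w|=5$, the maximum principle on $\{|w|<5\}\setminus E$ gives
 \[
  \ln|g|\le\ln M-\frac{\ln4-P}{\ln4+C_0}\ln\frac M\mu\qquad\text{for }|w|\le5 .
 \]
 The claim follows because $P\le\ln2$ on $[-1,1]$.

 For $l>1$, the points $y'\in[-1,1]^{l-1}$ for which $\{y_1:(y_1,y')\in E\}$ has length at least $2^{-l}\gamma$ form a set of measure at least $\gamma/4$. Apply the case $l=1$ on these lines, and then use induction for each fixed $y_1$.
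\end{proof}

\begin{lemma}\label{lem:local}
 For $0<\gamma\le1$ there are $\theta\in(0,1)$, $K\ge\sqrt d$, and $C$, depending only on $d$ and $\gamma$, with the following property. Suppose that $Q(x,\rho)$ contains a guarded cube $Q(c,r)$ with $r\ge\gamma\rho$. Let $\vp$ be a solution on $[t-\tau,t]$ which, during this time, is bounded by $\mu$ on $S'\cap Q(x,\rho)$ and by $M$ on $B(x,K\rho)$. Then
 \[
  |\vp(t,x)|\le e^{C(\rho^2/\tau+k(\rho))}\mu^\theta M^{1-\theta}.
 \]
\end{lemma}

\begin{proof}
 By translation and scaling let $c=0$ and $r=1$, so that $1\le\rho\le1/\gamma$. We may assume $\tau\le1$. Put $k=k(1)$ and $\sigma=e^{-k}$. Then $\sigma\le1/(2k)\le1/4$ and $\sqrt d\,\sigma\le\delta/2$. If $K$ is large, Lemma~\ref{lem:analytic} gives
 \[
  |\vp(s,w)|\le M_1:=e^{C/\tau}M\quad\text{for }t-\tau/2\le s\le t,\ w\in\C^d,\ \max_i|w_i|\le6/\gamma .
 \]
 It suffices to show that, for some $\theta_1=\theta_1(d)>0$,
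 \begin{equation}\label{eq:inner}
  |\vp(t,\cdot)|\le e^{C(1/\tau+k)}\mu^{\theta_1}M_1^{1-\theta_1}\quad\text{on }Q(0,1/2).
 \end{equation}
 Lemma~\ref{lem:two}\,(a), rescaled to $Q(x,\rho)$, then finishes the proof.

 In case (G1) let $E=\bigcup_{j=0}^{k-1}[j/k,j/k+\sigma]$. A point with one coordinate in $\pm[1-\sigma,1]$ and all others in $E$ belongs to $S'$. Applying Lemma~\ref{lem:two}\,(b) to these other coordinates in turn, we get $|\vp(s,y)|\le\mu^{\theta_1}M_1^{1-\theta_1}$ for $t-\tau/2\le s\le t$ and all $y$ in the collar $1-\sigma\le\max_i|y_i|\le1$.

 Choose $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $Q(0,1-\sigma)$ with $|\nabla\chi|+|\Delta\chi|\le C\sigma^{-2}$. For $x'\in Q(0,1/2)$ let $v=v(s,y-x')$ be the kernel of Lemma~\ref{lem:kernel}, with $\tau/2$ in place of $\tau$. Differentiating $\int\vp(t-s)\chi v\,\dd y$ in $s$ and integrating by parts yields
 \[
  \vp(t,x')=\int_0^{\tau/2}\!\!\int\vp(t-s,y)\,(2\nabla\chi\cdot\nabla v+v\Delta\chi)\,\dd y\,\dd s .
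 \]
 The integrand is supported in the collar, where $|y-x'|\ge1/4$. This proves~\eqref{eq:inner}.

 In case (G2), group the boxes into rows along the first axis. At least half of the rows have $2k$ boxes that meet $Z$, and hence $k$ such boxes that are pairwise nonadjacent. Every line along such a row meets $S'$ in a set containing intervals as in Lemma~\ref{lem:two}\,(b). Apply that part to these lines, and then part (a) to the union of the rows. This again gives~\eqref{eq:inner}.
\end{proof}

Iterating this estimate removes the a priori bound $M$, provided that the scale varies slowly.

\begin{proposition}\label{prop:obs}
 For $0<\gamma\le1$ there are $\kappa,C>0$, depending only on $d$ and $\gamma$, with the following property. Let $Z\subset\overline\Omega$, and let $\rho\colon\overline\Omega\to(0,\infty)$ be $\kappa$-Lipschitz. Suppose that each $Q(x,\rho(x))$, $x\in\overline\Omega$, contains a guarded cube $Q(c,r)$ with $r\ge\gamma\rho(x)$. Then, for every $T>0$, inequality~\eqref{eq:obs} holds with
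 \[
  w=e^{-C(\rho^2/T+k(\rho))}\quad\text{and the constant}\quad CT^{-1/2}(1+\sqrt T/\delta)^{1+d/2}.
 \]
\end{proposition}

\begin{proof}
 With $\theta,K$ from Lemma~\ref{lem:local}, fix $\kappa\le1/(4\sqrt d)$ such that
 \begin{equation}\label{eq:kappa}
  (1-\theta)(1+K\kappa)^3<1,
 \end{equation}
 and put $q=1+K\kappa$. Let first $\Omega=\R^d$. Fix $x$, and let $\mu>0$ be any number with $|\vp(t,y)|\le\mu e^{|y-x|/\sqrt T}$ on $[T/2,T]\times S'$. The function $U:=\ln^+(|\vp|/\mu)$ is bounded for $t\ge T/2$.

 Put $\tau_j=(1-q^{-1})q^{-j}T/2$ and $(t_0,x_0)=(T,x)$. Let $(t_{j+1},x_{j+1})$ be a maximum point of $U$ on $[t_j-\tau_j,t_j]\times\overline{B(x_j,K\rho(x_j))}$. All these times are at least $T/2$. Moreover, $\rho(x_j)\le q^j\rho(x)$ and $|x_j-x|\le Cq^j\rho(x)$. With $\Phi:=\rho(x)^2/T+k(\rho(x))$, Lemma~\ref{lem:local} therefore gives
 \[
  U(t_j,x_j)\le Cq^{3j}\Phi+(1-\theta)U(t_{j+1},x_{j+1}).
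 \]
 By~\eqref{eq:kappa} and the boundedness of $U$, we obtain $U(T,x)\le C\Phi$.

 Let $h=\min\{\delta,\sqrt T\}/2$. For $t\in[T/2,T]$ and $y\in S'$, the cylinder $(t-h^2,t)\times B(y,h)$ lies in $(0,T)\times S$. The local $L^2$-$L^\infty$ estimate on these cylinders bounds the infimum of the possible $\mu$, and thus
 \[
  e^{-2C\Phi}|\vp(T,x)|^2\le Ch^{-d-2}\int_0^T\!\!\int_Se^{-2|y-x|/\sqrt T}|\vp(t,y)|^2\,\dd y\,\dd t .
 \]
 Integration in $x$ proves the claim.

 For $\Omega=\Lambda_L$, extend $\vp$ by odd reflections in the faces, and $Z$ and $\rho$ by even reflections. The hypotheses then hold on $\R^d$. The set $S\cap\Lambda_L$ is unchanged, since folding $\R^d$ onto $\overline{\Lambda_L}$ is $1$-Lipschitz. Now integrate the last inequality over a period cell.
\end{proof}

\begin{lemma}\label{lem:cover}
 Let $\rho\colon\R^d\to(0,\infty)$ be $1$-Lipschitz. There are cubes $Q_i=Q(c_i,r_i)$ such that each $B(x,\rho(x))$ contains one with $r_i\ge\rho(x)/(11\sqrt d)$. For every $X\subset\R^d$, the cages of the cubes that meet $X$ have together at most
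 \[
  C(d)\int_{X^*}k(\rho)^{d-1}\rho^{-d}\,\dd x
 \]
 points, where $X^*=\bigcup_{y\in X}B(y,\rho(y))$.
\end{lemma}

\begin{proof}
 Take a maximal disjoint family of balls $B_i=B(c_i,\rho(c_i)/8)$, and put $r_i=\rho(c_i)/(8\sqrt d)$. Each $B(x,\rho(x)/8)$ meets some $B_i$. Then $7/9\le\rho(c_i)/\rho(x)\le9/7$ and $Q_i\subset\overline{B_i}\subset B(x,\rho(x))$. The cage of $Q_i$ has at most $C\int_{B_i}k(\rho)^{d-1}\rho^{-d}$ points, and $B_i\subset X^*$ if $Q_i$ meets $X$.
\end{proof}

An admissible $W$ satisfies $W(r)\le W(ar)\le a^2W(r)$ for $a\ge1$. Consequently,
\begin{equation}\label{eq:doubling}
 \cN_W(aR)\le C(a,d)\,\cN_W(R)\qquad\text{and}\qquad\lim_{R\to\infty}\cN_W(R)=\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a)]
 Let $\kappa$ belong to $\gamma=1/(100\sqrt d)$. The function $\rho(x):=\eps W(\max\{|x|,1\})^{1/2}$ has Lipschitz constant at most $\eps W(1)^{1/2}$, which is below $\kappa/4$ for small $\eps$. Let $Z$ be the union of the cages from Lemma~\ref{lem:cover}. Since $k(\rho(x))\le\ln W(|x|)$ for large $|x|$, the bound on $N_Z$ follows from that lemma and~\eqref{eq:doubling}.

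 Proposition~\ref{prop:obs} applies on $\R^d$ with the scale $4\rho$. It also applies to $Z\cap\overline{\Lambda_L}$ on $\Lambda_L$ if $L\ge8\rho(0)$. Indeed, for $x\in\overline{\Lambda_L}$ we then have $\rho(x)\le L/4$, so $x\in Q(x',2\rho(x))\subset\overline{\Lambda_L}$ for some $x'$. Here $|\rho(x')-\rho(x)|\le\rho(x)/2$. The cube $Q_i\subset B(x',\rho(x'))$ therefore lies in $\overline{\Lambda_L}\cap Q(x,4\rho(x))$ and has $r_i\ge4\gamma\rho(x)$.

 If $\eps=\eps(d,W,T)$ is small, the resulting weight $w$ is at least a constant multiple of $e^{-W(|\cdot|)}$. For any other positive time it is still bounded below on compact sets. All claims now follow from~\eqref{eq:obs}.
\end{proof}

\section{Solutions that avoid the actuators and proof of Theorem~\ref{thm:main}\,(b)}\label{sec:lower}

In this section $T=1$.

\begin{proposition}\label{prop:test}
 There is $K_0=K_0(d)$, and for every $A\ge1$ there are $K,\eps,c>0$ depending only on $A$ and $d$, with the following property. Let $n\in\N$ and $\lambda:=\ln(\sqrt n/\delta)$ satisfy $1/c\le\lambda\le n$. Let $x_0\in\R^d$, and suppose that
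 \[
  B(x_0,K\sqrt n)\setminus B(0,\eps\sqrt n)
 \]
 contains at most $c\lambda^{d-1}$ points of $Z$. Then there is $\vp(t)=e^{t\Delta}\vp_0$ such that $|\vp(t,x)|\le e^{K_0n-|x-x_0|^2/16}$ for $0\le t\le1$ and
 \[
  \norm{\vp(1)}_{L^2(B(x_0,K_0\sqrt n))}\ge\tfrac12,\qquad\norm\vp_{L^2((0,1)\times S)}\le e^{-An}.
 \]
\end{proposition}

\begin{proof}
 Let $\mathcal E$ be the span of the functions $\partial^\alpha\Gamma_{t+1}(x-x_0)$ with $|\alpha|\le n$. Its dimension is at least $n^d/d!$.

 \emph{Size.} Let $\vp\in\mathcal E$ with $\norm{\vp(1)}_{L^2}=1$. The unitary Fourier transform of $\vp(t,x_0+\cdot)$ is $P(\xi)e^{-s|\xi|^2}$, where $s=t+1$ and $P$ is a polynomial of degree at most $n$. The $L^2$-norm of $P$ on $Q(0,\sqrt n)$ is at most $e^{2dn}$. Expand $P(\sqrt n\,\cdot)$ in products of Legendre polynomials, the $j$-th of which is bounded by $(1+2|\zeta|)^j$ on $\C$. This gives
 \[
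  |P(\zeta)|\le C^n(1+|\zeta|/\sqrt n)^n\le C^ne^{\sqrt n|\zeta|},\qquad\zeta\in\C^d.
 \]
 A shift of contour shows that
 \[
  \vp(t,x_0+w)=(2\pi)^{-d/2}e^{-w\cdot w/(4s)}\int P\Bigl(\xi+\frac{\ii w}{2s}\Bigr)e^{-s|\xi|^2}\dd\xi .
 \]
 Hence there is $C_1=C_1(d)$ with
 \begin{equation}\label{eq:size}
  |\vp(t,x+\ii y)|\le\exp\bigl(C_1n-|x-x_0|^2/16+|y|^2\bigr),\qquad0\le t\le1 .
 \end{equation}
 For large $K_0$ this implies the first two assertions, for every such $\vp$.

 \emph{Vanishing at a point.} Let $z\in\R^d$ and $1\le m\le n$. We require
 \[
  \partial^\alpha\vp(t,z)=0\quad\text{for all $t$ and all $\alpha$ with }|\alpha|<m,\ \alpha_d\le1 .
 \]
 There are at most $2m^{d-1}$ such $\alpha$. Each quotient $\partial^\alpha\vp(t,z)/\Gamma_{t+1}(z-x_0)$ is a polynomial in $1/(t+1)$ of degree less than $n+m$. So we have imposed at most $4nm^{d-1}$ linear conditions on $\mathcal E$. Since $\partial_d^2\vp=\partial_t\vp-\sum_{i<d}\partial_i^2\vp$, induction on $\alpha_d$ shows that \emph{all} spatial derivatives of order less than $m$ vanish at $z$. The Schwarz lemma on complex lines through $z$ and~\eqref{eq:size} now give
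 \begin{equation}\label{eq:schwarz}
  |\vp(t,x)|\le e^{(C_1+1)n}\bigl(|x-z|/\sqrt n\bigr)^m\qquad\text{for }|x-z|\le\sqrt n .
 \end{equation}

 \emph{Counting.} Fix $\eta>0$ with $8\eta^{d-1}<1/d!$, and let $H\ge1$. Put $K=1+4\sqrt H$ and $\eps=\frac12e^{-2H/\eta}$. Choose $c$ so small that $c(2H)^{d-1}\le\eta^{d-1}$ and $1/c\ge\ln(1/\eps)$. Then $\delta\le\eps\sqrt n$ and $n\ge2/\eta$.

 At each of the points of $Z$ in the hypothesis, impose the order $m=\lceil Hn/\lambda\rceil\le2Hn/\lambda$. At the origin, impose the order $\lceil\eta n/2\rceil\le\eta n$. These are at most $8\eta^{d-1}n^d<\dim\mathcal E$ conditions, so a normalized $\vp$ satisfies all of them.

 By~\eqref{eq:schwarz}, we have $|\vp|\le e^{(C_1+1-H)n}$ on the balls $B(z,\delta)$ about these points and on $B(0,2\eps\sqrt n)$. The rest of $S$ has distance at least $4\sqrt{Hn}$ from $x_0$, and~\eqref{eq:size} gives the same bound there. As $\norm{\vp(t)}_{L^1}\le Ce^{C_1n}$, it follows that $\norm{\vp(t)}_{L^2(S)}^2\le Ce^{(2C_1+1-H)n}$. It remains to choose $H=H(A,d)$ large.
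\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(b)]
 By scaling we may take $T=1$. Then~\eqref{eq:obs} holds with $w=e^{-W(|\cdot|)}$ and some constant $C_Z$. For $|x_0|\ge1$ let $n=\lceil W(|x_0|)\rceil$. Since $\sqrt n\le C|x_0|$, there is $A=A(d,W)$ with $W(|\cdot|)\le(A-1)n$ on $B(x_0,K_0\sqrt n)$. A function as in Proposition~\ref{prop:test} would give $e^n\le2C_Z$. Hence, for $|x_0|\ge R_0$ with $R_0$ large, the set $D(x_0):=B(x_0,K\sqrt n)\setminus B(0,\eps\sqrt n)$ satisfies
 \[
  \#(Z\cap D(x_0))\ge c\bigl(\tfrac14\ln W(|x_0|)\bigr)^{d-1}.
 \]
 If $z\in D(x_0)$, then $|z|\le C|x_0|$ and $|x_0|\le(1+K/\eps)|z|$, so $W(|z|)$ and $W(|x_0|)$ are comparable. For fixed $z$, the integral of $W(|x_0|)^{-d/2}$ over all $x_0$ with $z\in D(x_0)$ is therefore at most $C(d,W)$. Multiply the last display by $W(|x_0|)^{-d/2}$ and integrate over $R_0\le|x_0|<R$. This gives $\cN_W(R)-\cN_W(R_0)\le CN_Z(CR)$, and~\eqref{eq:doubling} completes the proof.
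\end{proof}

\section{The threshold in the plane and proof of Theorem~\ref{thm:plane}}\label{sec:plane}

We identify $\R^2$ with $\C$ and begin with the obstruction.

\begin{proof}[Proof of Theorem~\ref{thm:plane}\,(b)]
 Let $N_Z(R)\le\beta(\ln R)^2$ for large $R$, where $\beta<2$. Let $u$ solve~\eqref{eq:heat} with $u(T)=0$ and $u_0$ supported in $B(0,R_0)$. Put $X=\overline S\cup\overline{B(0,R_0)}$, and fix a small $\eps>0$.

 The sum of $|z|^{-\eps}$ over $Z\setminus\{0\}$ is finite. By Borel--Cantelli, almost every ray from the origin meets only finitely many of the discs $B(z,|z|^{1-\eps})$. Far out on such a ray, $\dist(x,X)\ge c|x|^{1-\eps}$. There are also arbitrarily large circles about the origin that miss $X$. So $\C\setminus X$ has exactly one unbounded component $D$, which has infinite area, and $\C\setminus\overline S$ has exactly one unbounded component $D'\supset D$.

 The moments $h_j=\int_0^Tt^ju(t)\,\dd t$ satisfy $\Delta h_0=0$ and $\Delta h_j=-jh_{j-1}$ on $D$. If they all vanish on $D$, then so does $u$. By spatial analyticity $u(t)=0$ on $D'$ for $0<t<T$, and hence $u_0=0$ on $D'$, as claimed.

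 Otherwise, the real or imaginary part of the first nonzero moment is a nonconstant harmonic function $h\in L^2(D)$. Then $F=\partial_1h-\ii\partial_2h$ is holomorphic and not identically zero. On $D_1:=\{x\in D:\dist(x,X)>1\}$, Duhamel's formula and the Cauchy--Schwarz inequality give $|F|\le C_1e^{-\dist(\cdot,X)^2/(8T)}$. Thus
 \[
  V:=\ln(C_1/|F|)\ge\dist(\cdot,X)^2/(8T)
 \]
 is positive and harmonic on $D_1$ outside the zeros of $F$. For Lipschitz $\psi$ with compact support in $D_1$ we have
 \begin{equation}\label{eq:picone}
  \int|\nabla\psi-\psi\nabla\ln V|^2\le\int|\nabla\psi|^2 .
 \end{equation}
 Indeed, if $\psi$ vanishes near the zeros of $F$, the two sides differ by $\int\nabla(\psi^2/V)\cdot\nabla V=0$. The general case follows by approximation and Fatou's lemma, as points have capacity zero.

 Fix $R_1$ large. On $D$, let $\psi$ be the minimum of $1$, $\ln^+(|x|/2R_1)$, $\ln^+(eR/|x|)$, and the functions
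 \[
  \frac{\ln^+(|x-z|/(\delta+2))}{\ln(|z|^{1-\eps}/(\delta+2))},\qquad z\in Z,\ R_1\le|z|\le2eR .
 \]
 By partial summation, the sum of $1/\ln|z|$ over these $z$ is at most $2\beta\ln R+O(1)$. Therefore $\int|\nabla\psi|^2\le(4\pi\beta/(1-\eps)+o(1))\ln R$.

 On almost every ray there is $r_0$ such that $\psi=1$ and $F\ne0$ between the radii $r_0$ and $R$, for all $R>r_0$. At radius $R$ we have $\ln V\ge2(1-\eps)\ln R-O(1)$. By Cauchy--Schwarz,
 \[
  \int_{r_0}^R|\partial_r\ln V|^2\,r\,\dd r\ge\bigl(4(1-\eps)^2-o(1)\bigr)\ln R .
 \]
 Since $\nabla\psi=0$ almost everywhere on $\{\psi=1\}$, Fatou's lemma in the angle and~\eqref{eq:picone} give $\beta\ge2(1-\eps)^3$. This is a contradiction for small $\eps$.
\end{proof}

For part (a) we first use a set $Z_0$ of nearly critical density to estimate solutions that have been smoothed in time. A few additional cages then allow us to remove the smoothing. Fix $\beta_0>2$ and $2<p<\sqrt{2\beta_0}$. In the next three lemmas, constants may depend on $\beta_0$, $p$, and $\delta$.

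\begin{lemma}\label{lem:barrier}
 There are a set $Z_0$ with $N_{Z_0}(R)/(\ln R)^2\to\beta_0$ and a harmonic function $V$ on $D:=\{z:\dist(z,Z_0)>\delta/8\}$ with $C^{-1}(1+|z|)^p\le V(z)\le C(1+|z|)^p$.
\end{lemma}

\begin{proof}
 For small $h>0$ put $r_j=e^{hj}$ and $q_j=\lceil2\beta_0h^2j\rceil$, $j\in\N$. Let $Z_0$ consist of the solutions of $z^{q_j}=r_j^{q_j}$, $j\in\N$. It has the stated counting function, and
 \[
  V_0(z):=\sum_j\frac{r_j^p}{q_j}\ln\bigl|1-(z/r_j)^{q_j}\bigr|=\sum_jr_j^p\ln^+\frac{|z|}{r_j}+\sum_j\frac{r_j^p}{q_j}\ln|1-w_j^{q_j}|
 \]
 is harmonic off $Z_0$. Here $w_j=(z/r_j)^{\pm1}$ is chosen with $|w_j|\le1$.

 Let $z\to\infty$ in $D$. The first sum on the right is a Riemann sum and equals $h^{-1}|z|^p(p^{-2}+O(h)+o(1))$. Let $j_0$ be an integer nearest to $h^{-1}\ln|z|$. For $j\ne j_0$ we have $|w_j|\le e^{-h|j-j_0|/2}$. Since $q_j\to\infty$, these terms of the second sum add up to $o(|z|^p)$.

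 For $j=j_0$ we have $c/r_j\le|1-w_j^{q_j}|\le2$ and $q_j\ge2\beta_0h\ln r_j$. So this term lies between $-h^{-1}|z|^p((2\beta_0)^{-1}+O(h)+o(1))$ and $o(|z|^p)$. As $p^2<2\beta_0$, we can fix $h$ small and take $V=V_0+\mathrm{const}$.
\end{proof}

From now on $Z\supset Z_0$, and $B_R:=B(0,R)$.

\begin{lemma}\label{lem:step}
 There are $C_2\ge1$ and $C$ with the following property. Let $R\ge4$, let $1\le m\le n$ be integers, and let $\omega=(m/(C_2R))^2$. Suppose that $g\in C^\infty(\R^2)$ satisfies
 \[
  \sup_{S'}|\Delta^jg|\le\omega^j\quad\text{and}\quad\norm{\Delta^jg}_{L^2(B_R)}\le e^n\omega^j\qquad\text{for }0\le j\le2n .
 \]
 Then $\ln\norm g_{L^2(B_r)}\le C\bigl(n(r/R)^p+m\ln R\bigr)$ for $1\le r\le R/2$.
\end{lemma}

\begin{proof}
 Let $\Phi=CnR^{-p}V$, with $C$ so large that $\Phi\ge n$ on $D\setminus B_{R/2}$. Write $\norm v_\Phi=\norm{e^{-\Phi}v}_{L^2}$, and let $v\in C_c^\infty(D\cap B_R)$. The classical Carleman inequality $\int(\Delta\phi)|v|^2e^\phi\le4\int|\bar\partial v|^2e^\phi$, with $\phi=|z|^2/R^2-2\Phi$, gives $\norm v_\Phi\le2R\norm{\bar\partial v}_\Phi$. We apply this to
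 \[
  v_\zeta(z):=\sum_{l<m}\frac{(\zeta-\bar z)^l}{l!}\bar\partial^lv(z),\qquad\text{for which}\qquad\bar\partial v_\zeta=\frac{(\zeta-\bar z)^{m-1}}{(m-1)!}\bar\partial^mv .
 \]
 The value of $v_\zeta(z)$ at $\zeta=\bar z$ is $v(z)$. By Cauchy's formula, $|v(z)|$ is at most twice the mean of $|v_\zeta(z)|$ over $|\zeta|=2R$. Hence $\norm v_\Phi\le(CR/m)^m\norm{\bar\partial^mv}_\Phi$. The same holds for $\partial$ by conjugation, and so
 \begin{equation}\label{eq:carleman}
  \norm v_\Phi\le(C_3R/m)^{2m}\norm{\Delta^mv}_\Phi
 \end{equation}
 with an absolute constant $C_3\ge1$. Put $C_2=2C_3$.

 Choose $\chi\in C_c^\infty(D\cap B_{R-1})$, $0\le\chi\le1$, equal to $1$ where $|z|\le R-2$ and $\dist(z,Z_0)\ge\delta/4$, with $|\partial^\alpha\chi|\le(Cm)^{|\alpha|}$ for $|\alpha|\le2m$, see \cite[Theorem~1.4.2]{Hor90}. If $O'$ is the $\varrho$-neighbourhood of an open set $O$, then $m$ applications of the interior $H^2$-estimate, with gaps $\varrho/m$, show that
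 \[
  \norm{\partial^\alpha v}_{L^2(O)}\le C(\varrho)^mm^{|\alpha|}\max_{l\le m}m^{-2l}\norm{\Delta^lv}_{L^2(O')},\qquad|\alpha|\le2m,
 \]
 for every smooth $v$. The derivatives of $\chi$ are supported within distance $\delta/4$ of $Z_0$, where $\Phi\ge0$, and outside $B_{R-2}$, where $\Phi\ge n$. We use the first hypothesis on the former part and the second on the latter. Since $\omega\le m^2$, Leibniz' rule gives
 \[
  \norm{[\Delta^m,\chi]\Delta^jg}_\Phi\le(Cm)^{2m}R\,\omega^j\qquad\text{for }j+m\le2n .
 \]
 By~\eqref{eq:carleman}, the numbers $y_j:=\omega^{-j}\norm{\chi\Delta^jg}_\Phi\le e^n$ thus satisfy $y_j\le e^{-m}y_{j+m}+(CR)^{2m+1}$. Iterating up to the first multiple of $m$ that is at least $n$, we obtain $y_0\le(CR)^{2m+1}$. On $B_r$ we have $|g|\le1$ where $\chi\ne1$, and $\Phi\le Cn(r/R)^p$ elsewhere. The claim follows.
\end{proof}

\begin{lemma}\label{lem:smooth}
 Let $2<p'<p$ and $0<\eta<1-2/p'$. For $a\ge1$ put $\omega_j=a^2(1+j/a)^{1+\eta}$ and $A_j=\omega_1\cdots\omega_j$, $A_0=1$. Suppose that $g\in C^\infty(\R^2)$ satisfies, for some $M$ and all $j\ge0$,
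 \[
  \sup_{S'}|\Delta^jg|\le A_j\quad\text{and}\quad\sup_{\R^2}|\Delta^jg|\le MA_j .
 \]
 Then $\ln\norm g_{L^2(B_r)}\le Car^{p'}$ for $r\ge1$, with $C$ independent of $a$, $M$, $g$, and $r$.
\end{lemma}

\begin{proof}
 Let $R_i=H^i$ with $H$ large, and put
 \[
  G_i:=\sup_{j\ge0}e^{-j/i}A_j^{-1}\norm{\Delta^jg}_{L^2(B_{R_i})},\qquad x_i:=\max\Bigl\{1,\frac{\ln G_i}{aR_i^{p'}}\Bigr\}.
 \]
 The sequence $(x_i)$ is bounded. We show that $x_i\le\max\{1,x_{i+1}/2\}$ for $i\ge i_0$, where $H$ and $i_0$ do not depend on $a$, $M$, and $g$. Then $x_i=1$ for $i\ge i_0$, which proves the lemma.

 Put $R=R_{i+1}$, $n=\lceil x_{i+1}aR^{p'}\rceil$, and $m=\lceil n/i^2\rceil$, so that $G_{i+1}\le e^n$. The terms of $G_i$ with $j\ge i(i+1)n$ are at most $1$. For the other $j$ and large $i$ we have
 \[
  e\,\omega_{j+2n}\le e\,a^2(5i^2n/a)^{1+\eta}\le(m/(C_2R))^2,
 \]
 because $n/a\ge R^{p'}$ and $p'(1-\eta)>2$. So Lemma~\ref{lem:step} applies to $e^{-j/(i+1)}A_j^{-1}\Delta^jg$. It yields $\ln G_i\le Cn(H^{-p}+i^{-1}\ln H)$. Choosing first $H$ and then $i_0$ large, we get
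 \[
  \ln G_i\le\tfrac14H^{-p'}n\le\tfrac12x_{i+1}aR_i^{p'}.\qedhere
 \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}\,(a)]
 \emph{The set.} Let $2<\beta_0<\beta$ and $0<\eps<1$. Take $\theta,K,\kappa$ as in~\eqref{eq:kappa} for $\gamma=1/16$, and apply Lemma~\ref{lem:cover} to $\rho(x)=\kappa\max\{|x|,1\}$. For large $s$, let $Y_s$ consist of the cage of $Q(0,s)$ and the cages of all $Q_i\subset\{s/2\le|x|\le2s^{1+\eps}\}$. The points of $Y_s$ have modulus at least $s/2$, and $\#Y_s\le C\eps(\ln s)^2$ with an absolute constant $C$.

 Let $Z$ be the union of $Z_0$ and the sets $Y_s$, where $s$ runs through a sequence with $s_{i+1}\ge e^{s_i}$. For small $\eps$ we have $\limsup N_Z(R)/(\ln R)^2\le\beta$. Fix $p'$ and $\eta$ as in Lemma~\ref{lem:smooth} with
 \begin{equation}\label{eq:pprime}
  p'(1+\eps)<2+3\eps .
 \end{equation}
 Let $s$ be a large member of the sequence, and let $\vp$ be a solution on $[T/2,T]$ with $|\vp|\le1$ on $[T/2,T]\times S'$. We bound $\vp(T)$ on $B_s$ independently of $\vp$. By the local $L^2$-$L^\infty$ estimate, this gives~\eqref{eq:obs} with $w=\chi_{B_s}$ and proves the theorem. Below, ``large $n$'' means $n\ge n_0$ with $n_0$ independent of $\vp$.

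 \emph{Smoothing in time.} By \cite[Theorem~1.3.5]{Hor90} there is a smooth probability density $\psi$, supported in $[0,1]$, with $\norm{\psi^{(l)}}_{L^1}\le(C_4l^{1+\eta})^l$ for $l\ge1$. Let $B$ be a constant to be fixed below, independently of $s$, and assume $s^2\ge B$. For large $n\in\N$ put
 \[
  a=Bn/s^2\in[1,n],\qquad\sigma=\frac{e^2C_4}{na},\qquad(\Psi\phi)(t)=\int\psi(\tau)\phi(t-\sigma\tau)\,\dd\tau .
 \]
 Distribute $j\ge1$ derivatives evenly over the $n$ factors in the convolution kernel of $\Psi^n$. The $L^1$-norm of its $j$-th derivative is then at most
 \[
  \bigl(C_4\sigma^{-1}(1+j/n)^{1+\eta}\bigr)^j\le e^n(e^{-2}\omega_j)^j\le e^nA_j .
 \]
 Here we used $(n+j)^j\le e^nj^j$, and $\omega_i\ge(i/j)^2\omega_j$ for $i\le j$.

 Expanding $(x+(1-x))^{2n-1}$ gives $x^nP_1(x)+(1-x)^nP_2(x)=1$. The polynomials $P_1,P_2$ have degree less than $n$, and the moduli of their coefficients sum to at most $9^n$. Set $\Theta_n:=\Psi^nP_1(\Psi)$ and $\vp_n:=\Theta_n\vp$. The operator $\Theta_n$ looks back by at most $2n\sigma$, which tends to $0$. So for large $n$, $\vp_n$ is a solution on $[5T/8,T]$, and $(9e)^{-n}\vp_n(t)$ satisfies the hypotheses of Lemma~\ref{lem:smooth} at each of these times.

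 Let $U:=\ln^+|(9e)^{-n}\vp_n|$ and $r=s^{1+\eps}$. Then $U=0$ on $S'$. Lemma~\ref{lem:smooth} and the local $L^2$-$L^\infty$ estimate give
 \begin{equation}\label{eq:outer}
  U\le Car^{p'}+C(T)\quad\text{on }[3T/4,T]\times\overline{B_r}.
 \end{equation}

 \emph{Improvement by the cages.} Lemma~\ref{lem:local} applies with $\rho=2s$ at points $|x|\le s$, and with $\rho=\kappa|x|$ at points $s<|x|\le r$. Start at a point of $[7T/8,T]\times B_{2s}$ and iterate as in the proof of Proposition~\ref{prop:obs}. The points obtained satisfy $|x_j|\le(2+2K)s(1+K\kappa)^j$. Let $J$ be the last index for which this bound is at most $r$, and use $J$ time steps of length $T/(8J)$. By~\eqref{eq:kappa}, we have $(1-\theta)^J\le C(s/r)^3$. Thus~\eqref{eq:outer} gives
 \[
  U\le CBn\,s^{p'(1+\eps)-2-3\eps}+C(s,T)\quad\text{on }[7T/8,T]\times B_{2s}.
 \]
 By~\eqref{eq:pprime}, this is at most $n$ if first $s$ and then $n$ is large. So $|\vp_n|\le(9e^2)^n$ on this cylinder.

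 \emph{Removing the smoothing.} For a solution $\phi$ and $x\in B_s$, $n$ applications of the interior estimate at scale $s/n$ give
 \[
  |\partial_t^n\phi(t,x)|\le(Cn/s)^{2n}\sup_{[t-s^2/n,t]\times B_{2s}}|\phi| .
 \]
 Moreover, $|(1-\Psi)^n\phi(t,x)|\le\sigma^n\sup_{[t-n\sigma,t]}|\partial_t^n\phi(\cdot,x)|$, and $1-\Theta_n=P_2(\Psi)(1-\Psi)^n$. Since $\sigma n^2/s^2=e^2C_4/B$, we conclude for large $n$ that
 \begin{equation}\label{eq:remainder}
  |(1-\Theta_n)\phi(T,x)|\le(C_5/B)^n\sup_{[7T/8,T]\times B_{2s}}|\phi|,
 \end{equation}
 where $C_5$ depends only on $C_4$. Fix $B=200C_5$. Convolutions commute, so
 \[
  \vp_{n+1}-\vp_n=(1-\Theta_n)\vp_{n+1}-(1-\Theta_{n+1})\vp_n .
 \]
 As $9e^2<100$, this difference is at most $200\cdot2^{-n}$ in modulus at $(T,x)$. Applying~\eqref{eq:remainder} to $\vp$ shows that $\vp_n(T,x)\to\vp(T,x)$. Hence $|\vp(T,x)|\le100^{n_0}+200$ on $B_s$.
\end{proof}

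\section{Proofs of Theorems~\ref{thm:cube} and~\ref{thm:poisson}}\label{sec:applproofs}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
 The statement is invariant under parabolic scaling, so let $T=1$. Put $r=Gb^{1-1/d}$. Then $(L/r)^d=N/b^{d-1}$ and $b\le\ln(r/\delta)\le2b$. The hypotheses say that $b$, $L/r$, and $r^2/b$ are large. Below, $\eps>0$ is a small constant depending only on $d$, fixed before the constant in the theorem.

 For the upper bound, tile $\Lambda_L$ by $q^d$ equal cubes, $q=\lfloor\eps L/r\rfloor\ge1$, and let $Z$ be the union of their cages. Their side length $\rho=L/q$ is at most $2r/\eps$. Hence $k(\rho)\le Cb\ln(1/\eps)$ and
 \[
  \#Z\le C\eps^d(\ln(1/\eps))^{d-1}N\le N .
 \]
 Proposition~\ref{prop:obs}, with this constant $\rho$ and $\gamma=1/2$, bounds the logarithm of the cost by $C(r^2+b)\le 2Cr^2$.

 For the lower bound, let $\#Z\le N$, and take $K,c$ from Proposition~\ref{prop:test} for $A=1$. With $n=\lfloor\eps^2r^2\rfloor$ we have $b/2\le\lambda\le2b\le n$. The mean of $\#(Z\cap B(x_0,K\sqrt n))$ over $x_0\in\Lambda_{L/2}$ is at most $C\eps^db^{d-1}\le c\lambda^{d-1}$. So the proposition provides a function $\vp$ for some $x_0\in\Lambda_{L/2}$.

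 Let $\tilde\vp$ be the Dirichlet solution on $\Lambda_L$ with the same initial values. By the maximum principle, $|\vp-\tilde\vp|\le e^{K_0n-L^2/256}$ on $[0,1]\times\Lambda_L$. Since $L/\sqrt n$ is large, this gives $\norm{\vp(t)-\tilde\vp(t)}_{L^2(\Lambda_L)}\le e^{-n}$, and $B(x_0,K_0\sqrt n)\subset\Lambda_L$. Inserting $\tilde\vp$ into~\eqref{eq:obs} shows that the cost is at least $(\frac12-e^{-n})e^n/2\ge e^{n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
 (a) Here $C'$ may depend on $d$, $\nu$, and $\delta$. In (G2) there are $J=O(r^{d-1}\ln r)$ boxes. A union bound over the sets of empty boxes shows that $Q(c,r)$ fails to be guarded with probability at most
 \[
  2^Je^{-\nu(2r)^d/4}\le C'e^{-\nu r^d/2}.
 \]
 For $j\in\ZZ^d$, let $r_j\in\N$ be minimal such that $Q(j,r)$ is guarded for all integers $r\ge r_j$. Then $\mathbb P(r_j>s)\le C'e^{-\nu s^d/4}$ for $s\ge0$. Take $\kappa$ for $\gamma=1/4$ and put
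 \[
  \rho(x):=\sup_{j\in\ZZ^d}\bigl(2r_j+1-\kappa|x-j|\bigr).
 \]
 Summing over $j$ gives $\mathbb P(\rho(x)>2s+1)\le C'e^{-\nu s^d/4}$, uniformly in $x$. Thus $\rho$ is almost surely finite and $\kappa$-Lipschitz.

 If $j$ is a lattice point nearest to $x$, then $r=\lfloor\rho(x)/2\rfloor$ satisfies $r\ge r_j$, $r\ge\rho(x)/4$, and $Q(j,r)\subset Q(x,\rho(x))$. So Proposition~\ref{prop:obs} applies. Its weight satisfies $\sup_x\mathbb E\,w(x)^{-2}<\infty$ if $d\ge3$, and also if $d=2$ and $\nu T>32C$, with the constant $C$ of that proposition. By Fubini's theorem, $u_0/w\in L^2$ almost surely, and then $u_0$ is null-controllable.

 (b) We test in large holes, as in~\cite{Mil05}. Choose $\eps>0$ with $(2-\eps)/(4\pi\nu T)>1+\eps$, and let $u_0(x)=(1+|x|)^{-1-\eps}$. For $L=2^j$ define $R$ by $\pi\nu R^2=(2-\eps)\ln L$. The square $\Lambda_L$ contains at least $cL^2/R^2$ disjoint discs of radius $R$, and each misses $Z$ with probability $L^{\eps-2}$, independently. By Borel--Cantelli, almost surely one of them, say $B(x_j,R)$, misses $Z$ for every large $j$.

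 Let $\vp(t)=e^{t\Delta}\chi_{B(x_j,1)}$. If $u_0$ had a null-control $f$, the Gaussian off-diagonal bound for the heat semigroup would give
 \[
  cL^{-1-\eps}\le\langle u_0,\vp(T)\rangle\le\norm f\,\norm\vp_{L^2((0,T)\times S)}\le C\norm f\,e^{-(R-1-\delta)^2/(4T)}.
 \]
 The last exponential is $L^{-(2-\eps)/(4\pi\nu T)+o(1)}$, so this fails for large $j$.
\end{proof}

\appendix

\section{A fundamental solution of finite duration}\label{sec:kernel}

The following construction is due to Jones~\cite{Jon77}. We include it because the dependence on $\tau$ matters in Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:kernel}
 For $0<\tau\le1$ there is a smooth function $v$ on $(0,\infty)\times(-2,2)^d$ with $\partial_sv=\Delta v$, such that $v(s)=\Gamma_s$ for $s\le\tau/2$ and $v(s)=0$ for $s\ge\tau$. Moreover, $|v(s,y)|+|\nabla v(s,y)|\le e^{C(d)/\tau}$ for $|y|\ge1/4$.
\end{lemma}

\begin{proof}
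 Let $n=\lceil64/\tau\rceil$ and $a_j=32/(n+j)^2$, so that $\sum_{j\ge1}a_j\le\tau/2$. Integrating the infinite convolution of the functions $a_j^{-1}\chi_{(0,a_j)}$ gives a smooth $\psi$ with $\psi(s)=1$ for $s\le\tau/2$, $\psi(s)=0$ for $s\ge\tau$, and
 \[
  |\psi^{(j)}|\le\frac{2^j}{a_1\cdots a_j}\le4^{n-j}(j!)^2,
 \]
 see \cite[Theorem~1.3.5]{Hor90}. For $s\ge\tau/2$, the function $g(s)=(4\pi s)^{-1/2}$ satisfies $|g^{(j)}|\le\tau^{-1/2}j!\,(2/\tau)^j\le e^{C/\tau}4^{-j}(j!)^2$. By Leibniz' rule and $(j!)^2\le2^{-j}(2j)!$, we get $|(\psi g)^{(j)}|\le e^{C/\tau}(j+1)8^{-j}(2j)!$ there. Hence
 \[
  v_1(s,y):=\sum_{j\ge0}(\psi g)^{(j)}(s)\frac{y^{2j}}{(2j)!}
 \]
 converges with all derivatives for $|y|\le2$ and $s\ge\tau/2$. It solves the one-dimensional heat equation and satisfies $|v_1|+|\partial_yv_1|\le e^{C/\tau}$ in this range. For $s\le\tau/2$ it is the Taylor series in $y$ of the heat kernel. The product $v(s,y)=\prod_iv_1(s,y_i)$ has all the required properties.
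\end{proof}

\end{document}
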